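# How many directional derivatives determine a subgradient? The case of polyhedral quasidifferentials

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that the subdifferential and superdifferential of a quasidifferentiable function of $n\ge 3$ variables are polytopes with at most $m$ vertices each, where $m$ is known. We find, up to absolute constants, how many exact directional derivatives a deterministic algorithm needs to compute one Clarke subgradient. The answer is $nm$ for adaptively chosen directions and $nm\min\{n,m\}$ for directions fixed in advance. If the superdifferential is a point, the adaptive answer drops to $n+m$. The main upper bound holds for every semialgebraic family of piecewise affine functions with $P$ parameters: $O(P+n)$ values yield an exact gradient, however many pieces there are. The algorithm tolerates errors of known size. It therefore gives a difference scheme for max-min functions with smooth components that remains first-order accurate near kinks.

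**Keywords:** nonsmooth optimization, derivative-free optimization, quasidifferential, subgradient, oracle complexity.

**Mathematical Subject Classification:** 49J52, 65K05, 90C56, 68Q25.

## 1 Introduction

Consider the problem of finding a Clarke subgradient of a locally Lipschitz function $f:\mathbb R^n\to\mathbb R$ at a point $x$ from values of the directional derivative $h=f'(x,\cdot)$. We assume that

$$h(g)=\max_{a\in A}\langle a,g\rangle+\min_{b\in B}\langle b,g\rangle,\qquad |A|\le m,\quad |B|\le p, \tag{1}$$

where the sets $A$ and $B$ are unknown. Thus $f$ has a quasidifferential [1] consisting of two polytopes.

This problem underlies the discrete gradient method of Bagirov, Karasözen and Sezer [2]. Let $e^0=0$ and $e^j=(\alpha,\alpha^2,\dots,\alpha^j,0,\dots,0)$. By [2, Proposition 3], the numbers $\alpha^{-j}[h(e^j)-h(e^{j-1})]$ are the coordinates of a subgradient when $\alpha\le\alpha_0$. Only $n$ directional derivatives are used, but the threshold $\alpha_0$ depends on the unknown vertices, and no fixed $\alpha$ will do. For $f(g)=|g_2+g_3-\alpha g_1/2|$ and $x=0$, the formula returns $(\alpha/2,0,1)$, whereas every subgradient has equal second and third coordinates. We ask how many directional derivatives are needed when only $m$ and $p$ are known.

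Several related results are available. Khan and Yuan [3] proved that four directional derivatives always suffice for $n=2$, and that their formula fails for $n=3$. For convex $h$, Audet and Hare [4] reconstruct the whole subdifferential when $n\le2$ or $m\le3$. Reconstruction of general polytopes has a cost involving the number of facets [5], which can be exponentially large. Lexicographic differentiation [6] produces subgradients in any dimension, but it uses iterated directional derivatives. The difference scheme of Hare and Nutini [7] for finite maxima uses values of the individual components. Randomization lets one avoid kinks with high probability; see [8] for the convex case. We know of no earlier determination of the deterministic cost for (1).

Let $N(n,m,p)$ be the least worst-case number of values of $h$ with which a deterministic algorithm finds a subgradient. Let $N_0(n,m,p)$ be the same number for directions fixed in advance. For $n\ge3$ we prove that

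$$N(n,m,1)\asymp n+m,\qquad N(n,m,m)\asymp nm,\qquad N_0(n,m,m)\asymp nm\min\{n,m\},$$

where $\asymp$ denotes equality up to absolute constant factors.

The main step is the adaptive upper bound. A function with $P$ parameters may have kinks near about $P$ prescribed points, and a difference gradient costs $n$ values at each of them. This suggests a cost of order $nP$. We reduce it to $O(P+n)$ by making the work lost at any location proportional to the number of parameters needed to spoil that location.

Some of our tools are borrowed. Counting parameters to obtain universal test points is an idea of Heintz and Schnorr [9]. It was used by Sontag [10] for identification and by Grigoriev and Podolskii [11] for tropical polynomials. Comparisons along the edges of an expander are used in fault diagnosis [12]. Our final interpolation step is Reed–Solomon decoding.

Section 2 collects the tools. Section 3 treats the case $p=1$. The general adaptive algorithm and its finite-difference version are presented in Section 4. Fixed directions are studied in Section 5, and the remaining lower bounds are proved in Section 6. Section 7 contains conclusions.

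## 2 Preliminaries

Throughout, $U$ is the closed Euclidean unit ball of $\mathbb R^n$, and $e_1,\dots,e_n$ is the standard basis.

### 2.1 Subgradients and algorithms

The Clarke subdifferential $\partial f(x)$ consists of the vectors $v$ with $\langle v,d\rangle\le f^0(x,d)$ for all $d$, where $f^0$ is the generalized directional derivative [13]. Since $h(g+td)-h(g)\le tf^0(x,d)$ for $t>0$, we have

$$\nabla h(g)\in\partial f(x)\quad\text{whenever }\nabla h(g)\text{ exists}. \tag{2}$$

For lower bounds we take $f=h$ and $x=0$. The sum rule then gives

$$\partial h(0)\subset \operatorname{co}A+\operatorname{co}B. \tag{3}$$

Algorithms are deterministic and work with exact real numbers. Only evaluations are counted.

### 2.2 Semialgebraic families

A family of sets $Z_\theta$ is semialgebraic if $\{(\theta,y):y\in Z_\theta\}$ is semialgebraic. A family of functions $h_\theta$ is semialgebraic if $(\theta,y)\mapsto h_\theta(y)$ is semialgebraic. It has $P$ parameters if $\theta$ ranges over a semialgebraic subset of $\mathbb R^P$.

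We use the following standard facts [14]. Sets defined from semialgebraic sets by first-order formulas are semialgebraic. A semialgebraic subset of $\mathbb R^n$ with empty interior has dimension less than $n$. Projections do not increase dimension. A set whose fibres over $\mathbb R^P$ have dimension at most $k$ has dimension at most $P+k$.

We also use Wongkew's theorem [15]: within a fixed ball of $\mathbb R^D$, the points at distance at most $\varepsilon$ from the zero set of a nonzero polynomial have volume at most $C\varepsilon$. Here $C$ depends only on $D$, the radius and the degree.

**Proposition 1** *Let $Z^1_{\theta,\omega},\dots,Z^{P+1}_{\theta,\omega}$ be semialgebraic families of subsets of $\mathbb R^n$ with empty interior, where $\theta\in\mathbb R^P$ and $\omega$ is a further vector of parameters. Let $\xi^1,\dots,\xi^{P+1}$ be independent and uniform in $U$. There is a constant $C$ such that, for all $\omega$ and $\alpha\ge0$,*

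$$\operatorname{Prob}\{\exists\theta:\ \operatorname{dist}(\xi^i,Z^i_{\theta,\omega})\le\alpha\text{ for all }i\}\le C\alpha .$$

**Proof:** Put $D=n(P+1)$ and

$$W_\omega=\bigcup_\theta Z^1_{\theta,\omega}\times\dots\times Z^{P+1}_{\theta,\omega}\subset\mathbb R^D.$$

Then $\dim W_\omega\le P+(P+1)(n-1)=D-1$.

The family $W_\omega$ is described by the signs of finitely many polynomials in $(\omega,\xi)$. Fix $\omega$, and let $R$ be the product of those that do not vanish identically in $\xi$. Near a point where $R\ne0$ all the signs are constant. Since $W_\omega$ has empty interior, it follows that $W_\omega\subset\{R=0\}$. The degree of $R$ is bounded independently of $\omega$, so Wongkew's theorem with $\varepsilon=\alpha\sqrt{P+1}$ applies. $\triangle$

### 2.3 Comparison graphs

We need a standard expansion property.

**Proposition 2** *For every $s\ge2$ there is a multigraph $G_s$ on $\{1,\dots,s\}$ with at most $700s$ edges in which any two disjoint sets of at least $s/20$ vertices are joined by at least $s$ edges.*

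**Proof:** Draw $700s$ ordered pairs of vertices independently and uniformly, and discard loops. Each pair joins two given such sets with probability at least $1/200$. If $X$ is the number of joining edges, then

$$\operatorname{Prob}\{X<s\}\le e^s\,\mathbb E e^{-X}\le \exp\big(s-3.5(1-e^{-1})s\big)<3^{-s}.$$

There are at most $3^s$ pairs of disjoint sets. $\triangle$

## 3 Computation of subgradients: one polytope

Let $p=1$. After translating $A$ we may write $h(g)=\max_{a\in A}\langle a,g\rangle$. We call $a\in A$ *active* at $g$ if $\langle a,g\rangle=h(g)$. Every vertex of $\operatorname{co}A$ is a gradient of $h$, so $\operatorname{co}A\subset\partial f(x)$ by (2).

The following algorithm moves one coordinate at a time, as in [2], but selects its steps from the observed values.

**Algorithm 1** Computation of a subgradient for $p=1$.

*Step 1.* Compute $D=\sum_i h(e_i)+h(-\sum_i e_i)$. If $D=0$, return $(h(e_1),\dots,h(e_n))$. Otherwise set $w=e_1$, $v_1=h(e_1)$, $t=1$ and $j=2$.

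*Step 2.* If $j>n$, return $v$. Otherwise compute
$$\gamma=h(w)+h(w+2te_j)-2h(w+te_j).$$

*Step 3.* If $\gamma>0$, set $t=\gamma/(2nD)$ and go to Step 2.

*Step 4.* Set $v_j=t^{-1}[h(w+te_j)-h(w)]$, $w=w+te_j$ and $j=j+1$. Go to Step 2.

**Proposition 3** *Algorithm 1 returns an element of $A$ after at most $3n+2m-3$ evaluations.*

**Proof:** Every $a\in A$ satisfies $h(e_j)-D\le a_j\le h(e_j)$ for all $j$. This settles the case $D=0$. It also gives $0\le\gamma\le Dt$, so $t$ never increases.

Suppose that $\gamma>0$, and let $a$ be active at $w+2te_j$. Then

$$\langle a,w\rangle=2\langle a,w+te_j\rangle-h(w+2te_j)\le h(w)-\gamma .$$

Every later evaluation point $y$ satisfies $\|y-w\|_1\le\gamma/(2D)$. Comparing $a$ with an element active at $w$, we get $h(y)-\langle a,y\rangle\ge\gamma/2$. Thus $a$ is never active again. Consequently $\gamma>0$ occurs at most $m-1$ times, and the number of evaluations is at most $(n+1)+2(n-1)+2(m-1)$.

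If $\gamma=0$, every $a$ active at $w+te_j$ is also active at $w$, and hence has $a_j=v_j$. By induction, an element active at the final point is active at all earlier points $w$. It therefore equals $v$. $\triangle$

The coefficient of $m$ cannot be improved.

**Proposition 4** *If $n\ge3$, then $N(n,m,1)\ge\max\{n,\,2m-2\}$.*

**Proof:** Fewer than $n$ values do not determine a linear function, which gives the first bound.

For the second, we answer the queries while maintaining inequalities $\langle a,g^i\rangle\le y_i$ and a two-dimensional affine plane $\Pi\subset\mathbb R^n$. We require that the inequalities cut out a bounded polygon in $\Pi$ whose edges correspond bijectively to the inequalities. This property persists under small perturbations of $\Pi$. We start with three auxiliary inequalities defining a triangle.

A query that is a nonnegative multiple of some $g^i$ is answered by homogeneity. For any other query $g$, perturb $\Pi$ so that $\langle\cdot,g\rangle$ is nonconstant on $\Pi$ and its linear part there is not a positive multiple of that of any $\langle\cdot,g^i\rangle$. Its maximum over the polygon is then attained at a single vertex. Answer with a number $y$ slightly below the maximum, and add the inequality $\langle a,g\rangle\le y$. One edge is created and none is lost.

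Suppose that the algorithm returns $v$ after at most $2m-3$ queries. Since $n\ge3$, a small translation of $\Pi$ ensures that $v\notin\Pi$. The polygon has at most $2m$ edges, so some set $A$ of at most $m$ of its vertices meets every edge. The support function of $A$ reproduces all the answers, but $v\notin\operatorname{co}A$. $\triangle$

## 4 Computation of subgradients: the general case

Without convexity, three collinear values no longer certify linearity. We replace that certificate by a count of parameters.

Let $h_\theta$ be a semialgebraic family with $P$ parameters. Assume that each $h_\theta$ is *piecewise affine*: it is continuous, and $\mathbb R^n$ is a finite union of polyhedra on each of which it is affine.

**Theorem 1** *For every such family there are constants $K,r>0$ and a deterministic algorithm with the following property. Let $\eta\ge0$ be given, and let $\varphi$ be any function satisfying $|\varphi-h_\theta|\le\eta$ on $2U$ for some unknown $\theta$. The algorithm evaluates $\varphi$ at no more than $C(P+n)$ points of $2U$, where $C$ is an absolute constant. It returns a vector $v$ such that*

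$$\|v-\nabla h_\theta(y)\|\le K\eta$$

*for some ball $y+rU\subset 2U$ on which $h_\theta$ is affine. In particular, $v$ is an exact gradient if $\eta=0$.*

### 4.1 The algorithm

Put $s_0=1$ and $s_j=2^{j+1}$ for $j\ge1$. Let $J$ be the least index with $s_J>20(P+n)$, so that $s_J\le40(P+n)$. For a number $\alpha\in(0,1/(9s_J)]$ define

$$\delta_j=\eta\,\alpha^{-2j-2},\qquad D_j(y,\zeta)=\frac{\varphi(y+\alpha^{j+1}\zeta)-\varphi(y)}{\alpha^{j+1}},\qquad e(t)=(t,t^2,\dots,t^n).$$

The algorithm makes attempts $k=1,\dots,P+1$, each consisting of levels $j=0,\dots,J$. It uses vectors $\xi^{kji}\in U$ for $1\le i\le s_j$. For $j\ge1$ it also uses a vector $\zeta^{kj\ell}\in U$ for each edge $\ell$ of $G_{s_j}$. These vectors and $\alpha$ are fixed once for the whole family in Proposition 5. Points are always counted with multiplicity.

**Algorithm 2** Computation of a gradient of a piecewise affine function.

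*Step 1.* Set $k=1$.

*Step 2.* If $k>P+1$, stop without an answer. Otherwise set $Y_0=\{\xi^{k01}\}$ and $j=1$.

*Step 3.* List each member of $Y_{j-1}$ four times, obtaining $x^1,\dots,x^{s_j}$. The points of level $j$ are $y^i=x^i+\alpha^j\xi^{kji}$. We call $x^i$ the parent of $y^i$.

*Step 4.* Declare an edge $\ell$ of $G_{s_j}$ with ends $i,i'$ *failed* if
$$|D_j(y^i,\zeta^{kj\ell})-D_j(y^{i'},\zeta^{kj\ell})|>5\delta_{j-1}.$$
As long as both ends of some failed edge remain, delete both.

*Step 5.* If fewer than $s_j/2$ points remain, abandon the attempt, set $k=k+1$ and go to Step 2. Otherwise let $Y_j$ consist of the first $s_j/2$ remaining points. If $j<J$, set $j=j+1$ and go to Step 3.

*Step 6.* Renumber the members of $Y_J$ as $y^1,\dots,y^{s_J/2}$ and put $t_i=1/(i+1)$. Return a vector $v$ such that
$$|\langle v,e(t_i)\rangle-D_J(y^i,e(t_i))|\le2\delta_J \tag{4}$$
for at least four fifths of the indices $i$.

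Each attempt tries to grow a set of points with a common gradient, doubling its size at every level. Step 4 compares gradients without computing them, at a constant average cost per point. A full gradient is computed only once, in Step 6.

### 4.2 Proof of Theorem 1

Write $h=h_\theta$. Let $Z_\theta$ be the set of points having no neighborhood on which $h$ is affine. Let $T_\theta$ be the union of the hyperplanes $(v-v')^\perp$, where $v\neq v'$ range over the finitely many gradients of $h$ outside $Z_\theta$. Both are semialgebraic families of sets with empty interior.

A point $y$ of level $j$ is *clean* if the ball $y+\alpha^{j+1}U$ misses $Z_\theta$. Then $h$ is affine on this ball, and the children of $y$ have the same gradient as $y$. For clean $y$, $j\ge1$ and $\zeta\in U$ we have

$$|D_j(y,\zeta)-\langle\nabla h(y),\zeta\rangle|\le2\eta\alpha^{-j-1}\le2\delta_{j-1}. \tag{5}$$

An edge is *blind* if its vector $\zeta$ satisfies $\operatorname{dist}(\zeta,T_\theta)\le\alpha$. If an edge is not blind and has clean ends $y,y'$, then

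$$|\langle\nabla h(y)-\nabla h(y'),\zeta\rangle|\ge\alpha\|\nabla h(y)-\nabla h(y')\|. \tag{6}$$

A *fault* is a point that is not clean or an edge that is blind.

**Proposition 5** *The number $\alpha$ and the vectors $\xi^{kji},\zeta^{kj\ell}$ can be chosen so that the following holds for every $\theta$ and every run. If at most one level is selected from each attempt, the selected levels contain at most $P$ faults in total.*

**Proof:** Choose all the vectors independently and uniformly in $U$. Every point of level $j$ in attempt $k$ has the form

$$\sum_{l=0}^j\alpha^l\xi^{k\,l\,i_l}.$$

A set of $P+1$ faults, lying in at most one level per attempt, is therefore specified by a list of indices, including the indices of the ancestors of its points. The number of possible lists is finite and independent of $\alpha$.

Fix a list. Associate with each listed edge its vector $\zeta$, and with each listed point the last vector $\xi$ in its sum. These are $P+1$ different random vectors. None of them occurs in the parent of a listed point, because parents involve only earlier levels of the same attempt. Condition on all the other vectors. This fixes the parents; at level $0$ we take the parent to be $0$.

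If a listed point $x+\alpha^j\xi$ is not clean, then

$$\operatorname{dist}\big(\xi,\rho^{-1}(Z_\theta-x)\big)\le\alpha,\qquad \rho=\alpha^j .$$

If a listed edge is blind, then $\operatorname{dist}(\zeta,T_\theta)\le\alpha$. Apply Proposition 1 with $\omega$ consisting of the parents $x$ and the positive scales $\rho$. The probability that some $\theta$ makes all the listed items faults is at most $C\alpha$, where $C$ does not depend on $\omega$ or $\alpha$.

Summing over the lists gives a probability less than one when $\alpha$ is small. $\triangle$

Fix such a choice. Call level $j$ of an attempt *costly* if it has at least $s_j/20$ faults. Call $Y_j$ *coherent* if it has a subset, containing at least four fifths of its members, whose points are clean and have gradients at mutual distances at most $\delta_j$.

**Proposition 6** *In any attempt the following hold.*

*(i) If $Y_j$ is constructed and level $j$ is not costly, then $Y_j$ is coherent.*

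*(ii) If $Y_{j-1}$ is coherent and level $j$ is not costly, then the attempt is not abandoned at level $j$.*

**Proof:** Write $s=s_j$.

(i) For $j=0$ the single point is clean. Let $j\ge1$. The set $Y_j$ contains more than $9s/20$ clean points. Consider the graph formed on these points by the edges that are not blind.

We claim that it has a component with at least $2s/5$ vertices. Otherwise the components can be divided into two groups with at least $s/20$ vertices each. Indeed, if some component has at least $s/20$ vertices, take it as one group. If none has, collect components until their total size first reaches $s/20$. By Proposition 2, at least $s$ edges of $G_s$ join the two groups. All of them are blind, contrary to the assumption.

No edge inside $Y_j$ has failed. By (5) and (6), the gradients at the ends of an edge of the large component differ by at most $9\delta_{j-1}/\alpha$. Hence any two gradients in that component differ by at most $9s\delta_{j-1}/\alpha\le\delta_j$.

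(ii) The subset witnessing the coherence of $Y_{j-1}$ has at least $4s/5$ children, and more than $3s/4$ of them are clean. Their gradients differ by at most $\delta_{j-1}$. By (5), no edge between two of these clean children fails.

Each deletion in Step 4 therefore removes at least one of the other points, of which there are fewer than $s/4$. So fewer than $s/2$ points are deleted. $\triangle$

**Proof of Theorem 1:** Suppose that an attempt is abandoned at level $j$. By Proposition 6, level $j$ or level $j-1$ is costly. Since $s_j\le4s_{j-1}$, that level contains at least $s_j/80$ faults, and in particular at least one.

Select such a level from each abandoned attempt. Proposition 5 shows that at most $P$ attempts are abandoned, and that the sizes $s_j$ of their last levels sum to at most $80P$. Hence some attempt reaches Step 6.

Level $j$ uses at most $1401s_j$ evaluations, so the levels up to $j$ use at most $2802s_j$. Including Step 6, the total is at most

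$$2802\cdot80P+2803s_J\le 4\cdot10^5(P+n).$$

Level $J$ of the last attempt is not costly, since it has at most $P<s_J/20$ faults. Thus $Y_J$ is coherent. Take $y$ in the subset witnessing this, and put $v^*=\nabla h(y)$. Since $e(t_i)\in U$ and $2\delta_{J-1}\le\delta_J$, inequality (5) shows that $v^*$ satisfies (4) throughout that subset. So Step 6 can be carried out.

The returned vector $v$ and $v^*$ both satisfy (4) for at least $3s_J/10>n$ indices. For these indices,

$$|\langle v-v^*,e(t_i)\rangle|\le4\delta_J.$$

Any $n$ of the vectors $e(t_i)$ are linearly independent by the Vandermonde formula. Therefore $\|v-v^*\|\le K\eta$, where $K$ depends only on $n$, $J$ and $\alpha$.

Finally, take $r=\alpha^{J+1}$. All the points and balls involved lie in $2U$, because $\sum_l\alpha^l\le2$. $\triangle$

**Corollary 1** *There is an absolute constant $C$ such that $N(n,m,p)\le Cn(m+p)$.*

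**Proof:** The functions (1) form a family with $P=n(m+p)$. Apply Theorem 1 with $\eta=0$ and use (2). $\triangle$

**Remark 1** The bound in Theorem 1 does not involve the number of affine pieces. For example, it yields an exact gradient of a ReLU network with known architecture and $P$ unknown weights and biases from $O(P+n)$ values. Randomness is used only to prove that suitable vectors exist. Once they are fixed, the algorithm succeeds on every member of the family.

### 4.3 Approximation of subgradients from function values

Let $f_1,\dots,f_k$ have $M$-Lipschitz gradients on $\mathbb R^n$. Suppose that

$$f=\max_{i\le l}f_i+\min_{i>l}f_i\qquad\text{or}\qquad f=\max_{I\in\mathcal I}\,\min_{i\in I}f_i, \tag{7}$$

where $1\le l<k$ and $\mathcal I$ is a nonempty collection of nonempty index sets. Only $n$, $k$, $M$ and values of $f$ are available.

**Corollary 2** *For every $x$ and every $\lambda>0$, a deterministic algorithm using $O(nk)$ values of $f$ in $x+2\lambda U$ returns a vector $v$ such that*

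$$\operatorname{dist}(v,\partial f(y))\le K'M\lambda\quad\text{for some }y\in x+2\lambda U.$$

*The constant $K'$ depends only on $n$ and $k$.*

**Proof:** Put $\varphi(g)=\lambda^{-1}f(x+\lambda g)$, so that $\partial\varphi(g)=\partial f(x+\lambda g)$. Replacing each $f_i$ by its linearization at $x$ gives a piecewise affine function $h$ with $|\varphi-h|\le\eta:=4M\lambda$ on $2U$. These functions $h$ belong to one semialgebraic family with $(n+1)k+1$ parameters. The last parameter enumerates the finitely many expressions (7).

By Theorem 1, $v$ is within $K\eta$ of the gradient $v^*$ of $h$ on a ball $c+rU$ where $h$ is affine. If $\eta=0$, the proof is complete.

Otherwise consider $\varphi(g)-h(g)+3\eta r^{-1}\|g-c\|$. This function is at most $\eta$ at $c$ and at least $2\eta$ on the boundary of the ball. It therefore has an interior minimizer $g$, and there $\operatorname{dist}(v^*,\partial\varphi(g))\le3\eta/r$. $\triangle$

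**Remark 2** No smallness condition is imposed on $\lambda$. The estimate depends neither on the distance from $x$ to a kink nor on the gaps between the gradients of the $f_i$.

## 5 Directions fixed in advance

The next upper bound does not require the functions to be piecewise affine.

**Proposition 7** *Suppose that $f'(x,\cdot)$ belongs to a known semialgebraic family $h_\theta$ with $P$ parameters. Suppose also that, for each $\theta$, the gradients of $h_\theta$ lie in an affine subspace of dimension at most $d$. Then an element of $\partial f(x)$ can be determined from $2P(d+1)+1$ directional derivatives, in directions depending only on the family.*

**Proof:** Let $Z_{\theta,\theta'}$ consist of the points where $h_\theta$ or $h_{\theta'}$ is not differentiable, together with those where their values agree but their gradients differ. This is a semialgebraic family with $2P$ parameters. Its members have empty interior, because semialgebraic functions are differentiable on a dense open set, and functions that agree on an open set have the same gradients there.

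Put $N=2P(d+1)+1$. By Proposition 1 with $\alpha=0$, there are directions $g^1,\dots,g^N$ of which at most $2P$ lie in any one set $Z_{\theta,\theta'}$.

Given the values $h_\theta(g^i)$, choose any $\theta'$ that reproduces them. Let $v^i=\nabla h_{\theta'}(g^i)$ if this gradient exists, and otherwise let $v^i$ be any gradient of $h_{\theta'}$. By (2), all but at most $2P$ of the $v^i$ lie in $\partial f(x)$.

Consider the sets $\operatorname{co}\{v^i:i\notin I\}$ with $|I|=2P$. They lie in an affine space of dimension at most $d$, and any $d+1$ of them share some $v^i$. By Helly's theorem they have a common point, which we return. At least one of these sets is contained in $\partial f(x)$. $\triangle$

For (1), the gradients lie in $A+B$. Hence

$$N_0(n,m,p)\le2n(m+p)\min\{n+1,\,m+p-1\}+1. \tag{8}$$

## 6 Lower bounds

**Proposition 8** *Let $n\ge3$ and $q=\min\{m,p\}\ge3$. Then*

$$N(n,m,p)>(n-1)(q-2), \tag{9}$$

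*and for every integer $r$ with $1\le r\le\min\{n-1,q-2\}$,*

$$N_0(n,m,p)>(n-1)\,r\,(q-r-1). \tag{10}$$

**Proof:** We first prove (10). Put $s=q-r-1$, and suppose that at most $(n-1)rs$ directions are used. By homogeneity, and after adding directions if necessary, we may assume that there are exactly that many and that they lie on distinct rays.

Choose a two-dimensional linear subspace $\Pi$ with two properties: the orthogonal projections of the directions onto $\Pi$ are nonzero and lie on distinct rays, and $\Pi^\perp$ is not contained in the span of any $n-1$ directions. Almost every $\Pi$ qualifies, since $n\ge3$.

Order the directions by the angles of their projections. Divide them into $r$ consecutive *blocks*, each consisting of $s$ consecutive *groups* of $n-1$ directions. Choose affinely independent vectors $z^1,\dots,z^r\in\Pi^\perp$ with $z^1=0$. To a direction $g$ in block $i$ give the answer $\langle z^i,g\rangle$. Let $v$ be the output of the algorithm.

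The $r$ sets $\operatorname{co}\{z^i:i\ne k\}$ have empty intersection. So for some $k$ the projection of $v$ onto $\Pi^\perp$ lies outside the $k$-th set. There is then $u\in\Pi^\perp$ such that

$$\langle z^i,u\rangle>\langle v,u\rangle\qquad\text{for all }i\ne k.$$

After a small perturbation within $\Pi^\perp$, we may also assume that $u$ lies in the span of no group.

Call the blocks $i\neq k$ and the groups of block $k$ *parts*. There are $r-1+s=q-2$ parts. To block $i\ne k$ assign the vector $w=z^i$. To each group of block $k$ assign a vector $w$ such that $w-z^k$ is orthogonal to the group and $\langle w,u\rangle>\langle v,u\rangle$. This is possible because $u$ is outside the span of the group. The vector of each part reproduces the answers on that part.

Separate the projected parts by $q-2$ rays in $\Pi$. Add two further rays, avoiding the projections, so that all the resulting $q$ sectors have angles less than $\pi$. Each sector $l$ inherits a vector $w^l$ from a part.

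Consider the polygon circumscribed about the unit circle of $\Pi$ whose outer normals are these $q$ rays. Number its vertices $c^1,\dots,c^q$ so that $c^l$ is the unique maximizer of $\langle\cdot,g\rangle$ whenever $g$ projects into the open sector $l$. For sufficiently large $R$, the function

$$h(g)=\max_l\langle Rc^l+w^l,g\rangle+\min_l\langle-Rc^l,g\rangle$$

equals $\langle w^l,g\rangle$ at every queried direction in sector $l$. Thus it has the form (1) and reproduces all the answers.

Since each $c^l$ is orthogonal to $u$, inclusion (3) shows that every $v'\in\partial h(0)$ satisfies

$$\langle v',u\rangle\ge\min_l\langle w^l,u\rangle>\langle v,u\rangle .$$

Hence $v\notin\partial h(0)$, which proves (10).

When $r=1$ all the answers are zero, so they can be given before the later directions are known. The construction then applies to the directions that an adaptive algorithm generates on receiving these answers. This proves (9). $\triangle$

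**Remark 3** The functions constructed above have the form (7) with $M=0$ and $k=2q$, and they satisfy $\partial h(y)\subset\partial h(0)$ for all $y$. So for $n\ge3$ the order $nk$ in Corollary 2 is optimal as well.

We can now answer the question posed in the Introduction.

**Theorem 2** *There are absolute constants $c,C>0$ such that, for all $n\ge3$ and $m\ge1$,*

$$\max\{n,\,2m-2\}\le N(n,m,1)\le3n+2m-3,$$

$$c\,nm\le N(n,m,m)\le C\,nm,$$

$$c\,nm\min\{n,m\}\le N_0(n,m,m)\le C\,nm\min\{n,m\}.$$

**Proof:** The first line combines Propositions 3 and 4. The other upper bounds are Corollary 1 and (8).

For $m\le2$ the remaining lower bounds follow from $N_0\ge N\ge n$. For $m\ge3$ use (9), and use (10) with $r=\min\{n-1,\lfloor(m-1)/2\rfloor\}$, for which $m-r-1\ge(m-1)/2$. $\triangle$

## 7 Conclusions

We have determined what it costs to remove the unknown threshold $\alpha_0$ from the computation of subgradients in [2]. For $n\ge3$, one polytope with $m$ vertices makes the cost additive in $n$ and $m$, while two such polytopes make it multiplicative. Fixing the directions in advance then costs a further factor of $\min\{n,m\}$.

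The results concern the number of evaluations. Algorithm 1 is explicit. Algorithm 2 has a large absolute constant, its directions come from an existence proof, and we have not estimated its error constant $K$.

Two cases are not settled. When $m$ and $p$ both exceed one and have different orders, our general bounds leave a gap between $m+p+n\min\{m,p\}$ and $n(m+p)$. We have also not determined the order of $N_0(n,m,1)$.
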